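\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{problem}{Problem}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Dbb}{\mathbb D}
\newcommand{\Hfrak}{\mathfrak H}
\newcommand{\Cfrak}{\mathfrak C}
\newcommand{\Sfrak}{\mathfrak S}
\newcommand{\Lscr}{\mathscr L}
\newcommand{\Cscr}{\mathscr C}
\newcommand{\Ecal}{\mathcal E}
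\newcommand{\Hcal}{\mathcal H}
\newcommand{\Rcal}{\mathcal R}
\newcommand{\Ucal}{\mathcal U}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Ycal}{\mathcal Y}
\newcommand{\Zcal}{\mathcal Z}

\begin{document}

\title{On the Sharp Threshold for Well-Posedness of Parametric Spectral Estimation with a Matrix Prior in Three or More Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the spectral estimation problem of Ferrante, Pavon, and Zorzi, in which a density of the form $W^{-1}\Psi W^{-*}$ must reproduce the state covariance of a filter bank with $m$ inputs. Here $\Psi$ is a bounded and coercive matrix-valued prior and $W$ is an unknown outer factor. The condition number of $\Psi$ is the ratio of its largest and smallest eigenvalues over the whole unit circle. We prove that if this number is at most $9$, then the problem is well-posed for every filter bank and every feasible positive definite covariance. For each $m\geq3$ the constant is optimal. Under any larger bound there is a real moving-average prior for which covariance extension of every sufficiently high order has at least three solutions on an open set of real data. The positive result follows from a weaker hypothesis, which also covers a neighborhood of every scalar prior. When that hypothesis holds strictly, an iteration that uses no Jacobian converges linearly, with a bound on the relative $L^2$ error of $W$ that is independent of the filter bank and the covariance. The optimal constant for $m=2$ is not determined.
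\end{abstract}

\section{Introduction}\label{sec:intro}

In the ``THREE'' approach to spectral estimation \cite{BGL00,GL03}, the information available on a stationary signal consists of the state covariance of a filter bank driven by that signal, together with a prior spectral density. One looks for a spectrum that reproduces the covariance and whose complexity is controlled by the prior. For scalar signals the theory is complete. Each prior selects exactly one solution, and the selection is continuous in the data. In rational covariance extension, this says that the covariance lags and the moving-average (MA) part of an ARMA model determine its autoregressive part. Existence is due to Georgiou \cite{Gthesis}, and uniqueness and continuity to Byrnes, Lindquist, Gusev, and Matveev \cite{BLGM95}.

For vector signals, the same conclusions hold as long as the prior remains scalar \cite{BLN03,Avventi}. A scalar prior, however, carries no information on differences or correlations between channels. Matrix priors can be accommodated by minimizing other divergences \cite{FPR08,FMP12}, and matrix MA parts by matching additional moments \cite{ZZ26}, but the solutions then belong to other model classes. To retain the ARMA form, Ferrante, Pavon, and Zorzi \cite{FPZ10} proposed solving the moment equation within the family $W^{-1}\Psi W^{-*}$, where $\Psi$ is a matrix prior and the outer function $W$ is a linear combination of the filters. They treated priors that are a scalar density times a constant matrix. Zhu and Baggio \cite{ZB19} proved existence for every bounded and coercive prior and asked about uniqueness.

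Zhu established well-posedness for scalar priors, first with respect to the covariance \cite{Zhu18a} and then with respect to the prior \cite{Zhu18b}. The latter paper also develops a continuation solver, and it ends with the problem of carrying these results over to matrix priors. The only further sufficient condition that we know of in the literature is a trace identity \cite[Proposition~12]{Zhu18a}, which, as noted there, a matrix prior does not satisfy in general. For a different family, introduced in \cite{G06}, a bifurcation was found numerically in \cite{Zhu19}. That note reports that no singular Jacobian had been detected for the family of \cite{FPZ10}. Related difficulties in multivariable interpolation are discussed in \cite{CL20}.

In this paper we determine how far the well-posedness theory of \cite{Zhu18b} extends, in terms of the condition number of the prior over the unit circle. With $m\geq3$ channels, \emph{the problem is well-posed for all filter banks and all priors of condition number at most $\kappa_0$ if and only if $\kappa_0\leq9$.} Sufficiency holds for every $m$. It needs only a bound on the spread between the eigenvalues of the prior at each frequency, relative to the smallest eigenvalue over the circle, so scalar priors of any condition number are included. Necessity already shows up in covariance extension with real data and an MA prior, at all sufficiently high orders. Strictly below the threshold, we also give a linearly convergent solver. Its error bound, in a relative $L^2$ norm, does not deteriorate when the solution approaches the boundary of the feasible set, which is the source of the ill-conditioning discussed in \cite{Zhu18b}.

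The positive result rests on monotonicity of the moment map. We test the Jacobian in the same direction as in \cite{FPZ10,Zhu18a}, and we control the noncommutative term by the mean of the square of an analytic function. This last device goes back to Helson and Szeg\H{o} \cite{HS60}. For the negative result, we construct a prior for which the sign of the Jacobian determinant is governed by a scalar operator of finite rank. The Hartman--Wintner theorem on Toeplitz spectra \cite{HW54} then produces the matching constant. The solver is a Bregman iteration of the kind studied for convex minimization in \cite{BBT17,LFN18}, although our analysis uses no cost function.

Section~\ref{sec:problem} formulates the problem and collects the known facts that we use. Section~\ref{sec:below} proves well-posedness up to the threshold, and Section~\ref{sec:above} proves that uniqueness is lost beyond it. The solver is analyzed in Section~\ref{sec:solver}.

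\subsection*{Notations}

Integrals are taken over the unit circle $\Tbb$ against the normalized Lebesgue measure.

Sets: $\Hfrak_n$ is the real vector space of $n\times n$ Hermitian matrices. The set $\Sfrak_m$ consists of the measurable $\Hfrak_m$-valued functions on $\Tbb$ that are essentially bounded and coercive. It carries the topology of the essential supremum norm $\|\cdot\|_\infty$.

Linear algebra: For matrices, $\langle X,Y\rangle:=\tr(XY^*)$, and $\|\cdot\|_F$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. For matrix functions on $\Tbb$, the star denotes the pointwise conjugate transpose, $\langle P,Q\rangle:=\int\tr(PQ^*)$, and $\|P\|:=\langle P,P\rangle^{1/2}$. A function on $\Tbb$ is called \emph{real} if its Fourier coefficients are real. The orthogonal projection $P_+$ keeps the nonnegative powers of $z$ in a Fourier series. The degree of a Laurent polynomial is the largest absolute value of its exponents.

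\section{Problem formulation}\label{sec:problem}

A \emph{filter bank} is a transfer function
\[
G(z)=(zI-A)^{-1}B,
\]
where $A\in\Cbb^{n\times n}$ is Schur stable, $B\in\Cbb^{n\times m}$ has rank $m$, and $(A,B)$ is reachable. Let $\Gamma$ send a continuous Hermitian function $\Phi$ to $\int G\Phi G^*\in\Hfrak_n$. The orthogonal complement of $\range\Gamma$ consists of the matrices $X$ with $G^*XG\equiv0$. Hence $\int G\Phi G^*$ lies in $\range\Gamma$ for every bounded Hermitian $\Phi$ as well. We write $\Pi$ for the orthogonal projection onto $\range\Gamma$ and introduce two open convex subsets of that space,
\[
\range_+\Gamma:=\{\Sigma\in\range\Gamma:\Sigma>0\},\qquad
\Lscr_+^\Gamma:=\{\Lambda\in\range\Gamma:G^*\Lambda G>0\text{ on }\Tbb\}.
\]

Let $\Cfrak$ be the real vector space of matrices $C\in\Cbb^{m\times n}$ such that $CB$ is lower triangular with real diagonal. Its open subset $\Cscr_+$ is defined by requiring that this diagonal be positive and that $A-B(CB)^{-1}CA$ be Schur stable. For $C\in\Cscr_+$, the function $W=zCG$ and its inverse are analytic in $|z|\geq1$, infinity included, and $W(\infty)=CB$.

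\begin{problem}\label{prob}
Given a filter bank $G$, a prior $\Psi\in\Sfrak_m$, and $\Sigma\in\range_+\Gamma$, find $C\in\Cscr_+$ such that
\begin{equation}\label{moment}
\int G\,(CG)^{-1}\Psi(CG)^{-*}\,G^*=\Sigma.
\end{equation}
\end{problem}

We call the problem \emph{well-posed} for $G$ and a class of priors if it has exactly one solution for every $\Psi$ in the class and every $\Sigma\in\range_+\Gamma$, and this solution is continuous in $(\Psi,\Sigma)$.

\emph{Covariance extension of order $p$} is the case $n=m(p+1)$ with
\begin{equation}\label{covext}
G(z)=\begin{bmatrix}z^{-p-1}I_m&\cdots&z^{-2}I_m&z^{-1}I_m\end{bmatrix}^\top.
\end{equation}
Here $\range\Gamma$ consists of the Hermitian block-Toeplitz matrices, \eqref{moment} prescribes the covariance lags $0,\dots,p$, and $W$ is a polynomial in $z^{-1}$ of degree at most $p$. The matrix $C$ belongs to $\Cscr_+$ exactly when $W(\infty)$ is lower triangular with positive diagonal and $\det W$ has no zero in $|z|\geq1$. If $\Psi$ is a Laurent polynomial, then Problem~\ref{prob} asks for an ARMA model with given covariance lags and a given MA part.

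We shall use two known facts.
\begin{enumerate}[(F1)]
\item The map $C\mapsto\Lambda=\Pi(C^*C)$ is a diffeomorphism from $\Cscr_+$ onto $\Lscr_+^\Gamma$ \cite[Theorem~8]{Zhu18a}; see also \cite{Avventi}. We write $W_\Lambda:=zCG$, so that $G^*\Lambda G=W_\Lambda^*W_\Lambda$.
\item The map $\Lambda\mapsto X=\int G(G^*\Lambda G)^{-1}G^*$ is a diffeomorphism from $\Lscr_+^\Gamma$ onto $\range_+\Gamma$ \cite[Proposition~4]{Zhu18a}. Its inverse is the maximum entropy solution of \cite{G02}, whose factor is
\begin{equation}\label{maxent}
C=L^{-*}B^*X^{-1},\qquad L^*L=B^*X^{-1}B,
\end{equation}
with $L$ lower triangular and of positive diagonal.
\end{enumerate}
By (F1), equation \eqref{moment} can be written as $\omega_\Psi(\Lambda)=\Sigma$, where
\[
\omega_\Psi:\Lscr_+^\Gamma\to\range_+\Gamma,\qquad
\omega_\Psi(\Lambda):=\int GW_\Lambda^{-1}\Psi W_\Lambda^{-*}G^*
\]
is the \emph{moment map}. The map in (F2) is $\omega_I$. The left side of \eqref{moment} is bounded and linear in $\Psi$, and a Neumann series shows that it is real analytic in $C$. The map in (F1) is polynomial with a nonsingular Jacobian, so its inverse is real analytic. Therefore $\omega_\Psi(\Lambda)$ is real analytic in $(\Psi,\Lambda)$.

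To a prior we attach the numbers
\[
\mu(\Psi):=\essinf_\Tbb\lambda_{\min}(\Psi),\qquad
\nu(\Psi):=\esssup_\Tbb\lambda_{\max}(\Psi),\qquad
\kappa(\Psi):=\frac{\nu(\Psi)}{\mu(\Psi)},
\]
and
\begin{equation}\label{rho}
\rho(\Psi):=\frac{1}{2\sqrt{\mu(\Psi)}}\,
\esssup_\Tbb\left(\sqrt{\lambda_{\max}(\Psi)}-\sqrt{\lambda_{\min}(\Psi)}\right).
\end{equation}
We call $\kappa$ the \emph{condition number} and $\rho$ the \emph{spread} of the prior. Both are continuous on $\Sfrak_m$ and unchanged when $\Psi$ is multiplied by a positive constant. The spread vanishes exactly for scalar priors $\psi I$, and
\begin{equation}\label{rhokappa}
\rho(\Psi)\leq\tfrac12\left(\sqrt{\kappa(\Psi)}-1\right).
\end{equation}
In particular, $\kappa\leq9$ implies $\rho\leq1$, and $\kappa<9$ implies $\rho<1$.

\section{Well-posedness up to the threshold}\label{sec:below}

It is convenient to compare the moment map with that of the white prior, by setting
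\[
F_\Psi:=\omega_\Psi\circ\omega_I^{-1}:\ \range_+\Gamma\to\range_+\Gamma.
\]
The solutions of Problem~\ref{prob} correspond through \eqref{maxent} to those of $F_\Psi(X)=\Sigma$. The next lemma is the existence argument of \cite{ZB19}, in the form that we need.

\begin{lemma}\label{lem:degree}
For $\Psi\in\Sfrak_m$ and $X\in\range_+\Gamma$,
\begin{equation}\label{sandwich}
\mu(\Psi)X\leq F_\Psi(X)\leq\nu(\Psi)X.
\end{equation}
The map $F_\Psi$ is proper and has degree one, and so it is surjective. If $A$, $B$, and $\Psi$ are real, the same holds for its restriction to the real matrices in $\range_+\Gamma$.
\end{lemma}

\begin{proof}
Inserting $\mu I\leq\Psi\leq\nu I$ into the moment map gives \eqref{sandwich}. Put $\Psi_t=(1-t)I+t\Psi$ for $t\in[0,1]$. If $F_{\Psi_t}(X)$ ranges over a compact subset of $\range_+\Gamma$, then \eqref{sandwich} confines $X$ to a set $\{\varepsilon I\leq X\leq\varepsilon^{-1}I\}$ with $\varepsilon>0$ independent of $t$. Thus $F_{\Psi_t}$ is a proper homotopy from the identity to $F_\Psi$. For real data, \eqref{maxent} shows that this homotopy sends real matrices to real matrices.
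\end{proof}

\subsection{Monotonicity of the moment map}

Let $\Zcal$ be the real vector space of rational $m\times m$ functions $Z$ that are analytic in $|z|\geq1$, infinity included, and such that $Z(\infty)$ is lower triangular with real diagonal. On $\Zcal$ we define the bilinear form
\begin{equation}\label{beta}
\beta_\Psi(Y,Z):=\re\int\tr\left[(Y+Y^*)Z\Psi\right],
\end{equation}
which need not be symmetric.

This form represents the Jacobian. Fix $C\in\Cscr_+$, with associated $\Lambda$ and $W$. To a variation $V\in\Cfrak$ of $C$ there correspond
\[
\delta\Lambda_V:=\Pi(V^*C+C^*V),\qquad Z_V:=VG(CG)^{-1}\in\Zcal.
\]
By (F1), $V\mapsto\delta\Lambda_V$ is an isomorphism from $\Cfrak$ onto $\range\Gamma$. By reachability, $V\mapsto Z_V$ is injective. The variation of $W$ is $Z_VW$. It follows that
\[
G^*\delta\Lambda_VG=W^*(Z_V+Z_V^*)W,
\]
and that the variation of $W^{-1}\Psi W^{-*}$ is $-W^{-1}(Z_V\Psi+\Psi Z_V^*)W^{-*}$. Pairing these expressions gives
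\begin{equation}\label{jacobian}
\langle\delta\Lambda_{V'},\,\omega_\Psi'(\Lambda)\,\delta\Lambda_V\rangle=-2\beta_\Psi(Z_{V'},Z_V),\qquad V,V'\in\Cfrak.
\end{equation}

\begin{lemma}\label{lem:key}
Every $Z\in\Zcal$ satisfies $\beta_I(Z,Z)\geq\|Z\|^2$. If $\Psi\in\Sfrak_m$ has spread $\rho\leq1$, then
\begin{equation}\label{key}
\beta_\Psi(Z,Z)\geq\mu(\Psi)(1-\rho)^2\,\beta_I(Z,Z).
\end{equation}
\end{lemma}

\begin{proof}
Write $Z=S+iR$ on $\Tbb$, with $S$ and $R$ Hermitian. The mean value property of $\tr Z^2$ gives
\begin{equation}\label{meanvalue}
\|S\|^2-\|R\|^2=\re\int\tr Z^2=\sum_jZ_{jj}(\infty)^2\geq0.
\end{equation}
Hence $\beta_I(Z,Z)=2\|S\|^2\geq\|S\|^2+\|R\|^2=\|Z\|^2$.

For the second claim, scale the prior so that $\mu(\Psi)=1$. At a point of $\Tbb$, choose an orthonormal basis in which $\Psi=\diag(\sigma_1^2,\dots,\sigma_m^2)$ with $\sigma_j>0$. In this basis,
\begin{equation}\label{pointwise}
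\re\tr\left[(Z+Z^*)Z\Psi\right]
=\sum_{j,k}(\sigma_j^2+\sigma_k^2)|S_{jk}|^2+i\sum_{j,k}(\sigma_j^2-\sigma_k^2)S_{jk}R_{kj}.
\end{equation}
For a pair $(j,k)$, put
\[
s=|S_{jk}|,\qquad t=|R_{jk}|,\qquad x=\sigma_j+\sigma_k,\qquad y=|\sigma_j-\sigma_k|.
\]
Almost everywhere on $\Tbb$ we have $x\geq2$ and $y\leq2\rho$. The real part of the contribution of this pair to \eqref{pointwise} is at least $\frac12(x^2+y^2)s^2-xyst$.

If $\rho>0$, the inequality $xyst\leq2\rho t^2+x^2y^2s^2/(8\rho)$ yields
\begin{align*}
\tfrac12(x^2+y^2)s^2-xyst
&\geq2\rho(s^2-t^2)+\frac{(x^2-4\rho)(4\rho-y^2)}{8\rho}\,s^2\\
&\geq2\rho(s^2-t^2)+2(1-\rho)^2s^2.
\end{align*}
The last step uses $x^2-4\rho\geq4(1-\rho)\geq0$ and $4\rho-y^2\geq4\rho(1-\rho)\geq0$. If $\rho=0$, then $y=0$ and the final bound is immediate.

Summing over $(j,k)$, we obtain an estimate that no longer depends on the basis:
\[
\re\tr\left[(Z+Z^*)Z\Psi\right]\geq2\rho\left(\|S\|_F^2-\|R\|_F^2\right)+2(1-\rho)^2\|S\|_F^2.
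\]
Integration and \eqref{meanvalue} give \eqref{key}.
\end{proof}

\begin{proposition}\label{prop:monotone}
If $\Psi\in\Sfrak_m$ has spread $\rho\leq1$, then for all $\Lambda,\Lambda'\in\Lscr_+^\Gamma$,
\begin{equation}\label{monotone}
\langle\Lambda-\Lambda',\,\omega_\Psi(\Lambda')-\omega_\Psi(\Lambda)\rangle
\geq\mu(\Psi)(1-\rho)^2\,\langle\Lambda-\Lambda',\,\omega_I(\Lambda')-\omega_I(\Lambda)\rangle\geq0.
\end{equation}
If $\rho<1$, the Jacobian $\omega_\Psi'(\Lambda)$ is nonsingular at every point.
\end{proposition}

\begin{proof}
By \eqref{jacobian} and Lemma~\ref{lem:key}, the quadratic form of $-\omega_I'$ is positive definite, and that of $-\omega_\Psi'$ is at least $\mu(\Psi)(1-\rho)^2$ times as large. This proves the last assertion. Integrating along the segment from $\Lambda'$ to $\Lambda$, which lies in $\Lscr_+^\Gamma$, gives \eqref{monotone}.
\end{proof}

\subsection{Uniqueness and dependence on the data}

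We can now prove the first main result.

\begin{theorem}\label{thm:below}
For every $m$ and every filter bank, Problem~\ref{prob} is well-posed for the class $\{\Psi\in\Sfrak_m:\rho(\Psi)\leq1\}$, which contains all priors with $\kappa(\Psi)\leq9$. On the open subclass $\rho(\Psi)<1$, the map $\omega_\Psi$ is a diffeomorphism and the solution is real analytic in $(\Psi,\Sigma)$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:degree} shows that $\omega_\Psi^{-1}(\Sigma)$ is a nonempty compact subset of $\Lscr_+^\Gamma$. Suppose that it contains two distinct points $\Lambda_0$ and $\Lambda_1$, and let $\Lambda_t=(1-t)\Lambda_0+t\Lambda_1$. We use Minty's argument \cite{Minty62}. By \eqref{monotone},
\[
\langle\Lambda-\Lambda_t,\,\Sigma-\omega_\Psi(\Lambda)\rangle\geq0\qquad\text{for all }\Lambda\in\Lscr_+^\Gamma
\]
when $t=0$ or $t=1$. The left side is affine in $t$, so the inequality holds for all $t\in[0,1]$. Take $\Lambda=\Lambda_t+\varepsilon E$ with $E\in\range\Gamma$, divide by $\varepsilon>0$, and let $\varepsilon\to0$. Since $E$ is arbitrary, we get $\omega_\Psi(\Lambda_t)=\Sigma$ on $[0,1]$.

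By analyticity, this equality persists on the whole open interval $\{t\in\Rbb:\Lambda_t\in\Lscr_+^\Gamma\}$. The compact set $\omega_\Psi^{-1}(\Sigma)$ would thus meet a line in a nonempty open interval, which is impossible. The solution is therefore unique.

Next let $(\Psi_k,\Sigma_k)\to(\Psi,\Sigma)$ within the stated class. By \eqref{sandwich}, the solutions of $F_{\Psi_k}(X_k)=\Sigma_k$ remain in a compact subset of $\range_+\Gamma$. Each limit point solves $F_\Psi(X)=\Sigma$, so the sequence converges to the unique solution. Formula \eqref{maxent} transfers this convergence to $C$.

For $\rho<1$, the remaining assertions follow from Proposition~\ref{prop:monotone} and the analytic implicit function theorem in Banach spaces.
\end{proof}

\begin{remark}
Uniqueness holds as soon as $\rho(M\Psi M^*)\leq1$ for some constant invertible matrix $M$. Indeed, write $M=QL$ with $Q$ unitary and $L$ lower triangular with positive diagonal. Then $\rho(L\Psi L^*)=\rho(M\Psi M^*)$, and the substitution $(\Psi,C)\mapsto(L\Psi L^*,LC)$ preserves \eqref{moment}. In this way Theorem~\ref{thm:below} covers a neighborhood of every prior that is a scalar density times a constant matrix. The neighborhood does not depend on $G$ or $\Sigma$.
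\end{remark}

\section{Loss of uniqueness beyond the threshold}\label{sec:above}

Since the moment map has degree one in the coordinate $X$, a single point with a negative Jacobian determinant forces multiple solutions. We produce such a point in three steps. We first study an auxiliary scalar operator. We then construct a prior whose form $\beta_\Psi$ is governed by that operator on a suitable space of polynomials. Finally, we deform that space into a tangent space of the covariance extension problem. All data in this section are real.

\subsection{An auxiliary operator of finite rank}

Let $\Hcal$ be the real Hilbert space of scalar $L^2$ functions with real Fourier coefficients. Given real Laurent polynomials $u$ and $v$ with $|u|^2+|v|^2=1$ on $\Tbb$, the columns
\[
c=\begin{bmatrix}u\\v\end{bmatrix},\qquad b=\begin{bmatrix}-v^*\\u^*\end{bmatrix}
\]
form an orthonormal basis of $\Cbb^2$ at each point of $\Tbb$. Define a bounded operator $T$ on $\Hcal$ by
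\begin{equation}\label{T}
T\phi:=b^*\,P_+[\phi\,cc^*]\,b.
\end{equation}
From $bb^*=I-cc^*$ we obtain
\begin{equation}\label{Tform}
\langle T\phi,\phi'\rangle=\langle P_+\phi,P_+\phi'\rangle-\langle P_+[\phi\,cc^*],P_+[\phi'cc^*]\rangle,
\end{equation}
so $T$ is self-adjoint. If $|k|$ exceeds the degree of $cc^*$, then $P_+[z^kcc^*]$ equals either $0$ or $z^kcc^*$, and in both cases $Tz^k=0$. Consequently $\Vcal:=\range T$ is a finite-dimensional space of Laurent polynomials, and $T$ restricts to an invertible operator on $\Vcal$.

\begin{lemma}\label{lem:frame}
For every $\lambda_0\in(0,1/2)$, one can choose $u$ and $v$ so that $T$ has an eigenvalue larger than $\lambda_0$.
\end{lemma}

\begin{proof}
Let $\chi$ be the indicator function of the arc $\re z>0$, and put $s=2\chi-1$. The Hartman--Wintner theorem \cite{HW54} states that the spectrum of a Toeplitz operator with a bounded real-valued symbol is the interval between the essential infimum and supremum of the symbol. Thus $0$ belongs to the spectrum of the self-adjoint operator $\phi\mapsto P_+[s\phi]$ on the range of $P_+$. Its matrix is real, so there is $\phi\in\Hcal$ with
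\[
P_+\phi=\phi,\qquad\|\phi\|=1,\qquad\|P_+[s\phi]\|^2<1-2\lambda_0.
\]

The Fej\'er means $\chi_k$ of $\chi$ are real Laurent polynomials with values in $[0,1]$, and they converge to $\chi$ almost everywhere. The Fej\'er--Riesz theorem provides real polynomials $u_k,v_k$ with $|u_k|^2=\chi_k$ and $|v_k|^2=1-\chi_k$. The corresponding matrices $c_kc_k^*$ converge boundedly and almost everywhere to $\diag(\chi,1-\chi)$. By \eqref{Tform} and dominated convergence, the corresponding operators satisfy
\[
\langle T_k\phi,\phi\rangle\to1-\|P_+[\chi\phi]\|^2-\|P_+[(1-\chi)\phi]\|^2
=\tfrac12-\tfrac12\|P_+[s\phi]\|^2>\lambda_0.
\]
Since $T_k$ is self-adjoint and of finite rank, every sufficiently large $k$ will do.
\end{proof}

For a bounded $g\in\Hcal$, let $q(g)$ denote the determinant of the linear map
\begin{equation}\label{q}
\Vcal\to\Vcal,\qquad\phi\mapsto\phi-T(g\phi^*).
\end{equation}

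\begin{lemma}\label{lem:g}
For every $\gamma>2$, there are $u,v$ as above and a real Laurent polynomial $g$ such that $\|g\|_\infty<\gamma$ and $q(g)<0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:frame}, we can arrange that $T\phi_0=\lambda\phi_0$ with $\phi_0\neq0$ and $\lambda>1/\gamma$. The function $g_0:=\phi_0/(\lambda\phi_0^*)$ belongs to $\Hcal$ and has modulus $1/\lambda<\gamma$ almost everywhere. As $T(g_0\phi_0^*)=\phi_0$, we have $q(g_0)=0$.

Let $r=\dim\Vcal$. Evaluations at nonzero real points separate the elements of $\Vcal$. We can therefore choose such points $x_1,\dots,x_r$ and a basis $\phi_1,\dots,\phi_r$ of $\Vcal$ with $\phi_j(x_k)=\delta_{jk}$. Composing \eqref{q} with the inverse of $T$ on $\Vcal$ shows that $q(g)$ is a fixed nonzero multiple of
\begin{equation}\label{qmatrix}
\det\left[\langle T^{-1}\phi_k,\phi_j\rangle-\langle g,\phi_j\phi_k\rangle\right]_{j,k=1}^r.
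\end{equation}

Let $k_0$ bound the degrees of the products $\phi_j\phi_k$, and put $g_l(z)=\sum_{|k|\leq k_0}x_l^kz^k$ for $l=1,\dots,r$. Then $\langle g_l,\phi_j\phi_k\rangle=\phi_j(x_l)\phi_k(x_l)$. Replacing $g_0$ with $g_0+\sum_lt_lg_l$ thus subtracts $\diag(t_1,\dots,t_r)$ from the matrix in \eqref{qmatrix}. It follows that the polynomial $q(g_0+\sum_lt_lg_l)$ is affine in each $t_l$, and that its coefficient of $t_1\cdots t_r$ is nonzero. It is therefore a nonconstant harmonic function on $\Rbb^r$. Since it vanishes at the origin, it takes negative values arbitrarily close to the origin.

We have found a bounded $g\in\Hcal$ with $\|g\|_\infty<\gamma$ and $q(g)<0$. Its Fej\'er means obey the same bound and converge to it in $L^2$. By \eqref{qmatrix}, one of them has all the required properties.
\end{proof}

\subsection{Construction of the prior}

Let $A_1\in\Rbb^{n_1\times n_1}$ be Schur stable, let $B_1\in\Rbb^{n_1\times m}$, and put $\Xi(z)=(zI-A_1)^{-1}B_1$. Consider the elements of $\Zcal$ of the form
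\begin{equation}\label{Zform}
Z=Z_0+Z_1\Xi,\qquad Z_0\in\Rbb^{m\times m}\text{ lower triangular},\quad Z_1\in\Rbb^{m\times n_1}.
\end{equation}
Through \eqref{Zform}, $\beta_\Psi$ induces a bilinear form in the free entries of $(Z_0,Z_1)$. We denote the determinant of its matrix by $J_\Psi(A_1,B_1)$. This number is continuous in $(A_1,B_1)$. Its sign can be computed in any basis, because a change of basis multiplies the determinant of a bilinear form by a square.

\begin{proposition}\label{prop:prior}
Let $m\geq3$ and $\kappa_0>9$. There exist a real Laurent polynomial $\Psi$ with $I\leq\Psi\leq\kappa_0I$ on $\Tbb$ and a pair $(A_1,B_1)$ as above such that $J_\Psi(A_1,B_1)<0$.
\end{proposition}

\begin{proof}
We may assume that $\kappa_0\leq10$. Set
\[
a=\sqrt{\kappa_0},\qquad d=a^2-a+1,
\]
so that $3<a<d<8$. Take $u,v,g$ from Lemma~\ref{lem:g} with $\gamma=a-1>2$.

\emph{Step 1: the prior.} Pad $b$ and $c$ with zeros to length $m$. Let $e$ be the third standard basis vector, and let $E_0$ be the orthogonal projection onto the coordinates $4,\dots,m$, which is zero if $m=3$. Define
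\begin{align*}
\Psi_0&=bb^*+d\,cc^*+a\,ee^*+E_0,\\
H&=cb^*+d^{-1/2}ec^*+a^{-1/2}be^*+E_0.
\end{align*}
Since $b,c,e$ are pointwise orthonormal,
\begin{equation}\label{H}
H\Psi_0H^*=I,\qquad Hb=c,\qquad Hc=d^{-1/2}e,\qquad He=a^{-1/2}b.
\end{equation}
In particular, $H^{-1}=\Psi_0H^*$ is a Laurent polynomial. Let $\ell$ bound the degrees of $H$, $H^{-1}$, $\Psi_0$, $cc^*$, $gc$, and $gcb^*$. Fix an integer $N>4\ell$, and put
\begin{equation}\label{prior}
\Psi=\Psi_0-\sqrt a\left(z^{-2N}g\,ce^*+z^{2N}g^*ec^*\right).
\end{equation}
At each point of $\Tbb$, this matrix is the identity on the orthogonal complement of $c$ and $e$. On their span it has trace $a+d=\kappa_0+1$ and determinant
\[
a(d-|g|^2)\geq a\left(d-(a-1)^2\right)=\kappa_0.
\]
Its eigenvalues therefore lie in $[1,\kappa_0]$.

\emph{Step 2: the space of variations.} Let $K$ be the space of real $1\times m$ polynomials $f$ in $z^{-1}$ such that $z^NfH^{-1}$ is a polynomial in $z$. The exponents of any $f\in K$ lie in $[-N-\ell,0]$. The space $K$ contains the constant rows and is invariant under $f\mapsto z(f-f(\infty))$.

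Let the rows of $\Xi$ be a basis of $\{f\in K:f(\infty)=0\}$. By invariance, $z\Xi=B_1+A_1\Xi$ for some real matrices $A_1$ and $B_1$, that is, $\Xi=(zI-A_1)^{-1}B_1$. As $\Xi$ is a polynomial in $z^{-1}$, we have $A_1^jB_1=0$, and hence $A_1^j\Xi=0$, for all large $j$. The rows of $\Xi$ are independent, so $A_1$ is nilpotent.

For this pair, \eqref{Zform} parametrizes bijectively the space $\Ycal$ of $m\times m$ matrices that have rows in $K$ and are lower triangular at infinity. We must show that $\beta_\Psi$ has a negative determinant on $\Ycal$.

\emph{Step 3: factorization of the form.} Write two elements of $\Ycal$ as
\[
Z=z^{-N}UH,\qquad Y=z^{-N}U'H,
\]
where $U$ and $U'$ are real matrix polynomials in $z$. The exponents of $Y^*Z$ have modulus at most $N+\ell$, whereas those of $\Psi-\Psi_0$ have modulus at least $2N-\ell>N+\ell$. Moreover, $z^{-2N}gYZce^*$ has only negative exponents. Hence only one term of $\beta_\Psi-\beta_{\Psi_0}$ survives integration. Using \eqref{H}, we find
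\begin{equation}\label{difference}
\beta_\Psi(Y,Z)-\beta_{\Psi_0}(Y,Z)=-\int\tr\left(U'HUb\,c^*g^*\right)=-\langle U',\Rcal U\rangle,
\end{equation}
where
\[
\Rcal U:=P_+\left[g\,cb^*U^*H^*\right].
\]
Since $U^*$ has no positive exponents, $\Rcal U$ is a polynomial of degree at most $2\ell$.

Now let $\tilde U$ be any real $m\times m$ polynomial in $z$ of degree at most $2\ell$, and put $\tilde Z=z^{-N}\tilde UH$. All exponents of $\tilde Z$ are at most $3\ell-N<-\ell$. Thus $\tilde Z\in\Ycal$ and $\int\tr(Y\tilde Z\Psi_0)=0$. By \eqref{H},
\[
\beta_{\Psi_0}(Y,\tilde Z)=\int\tr(\tilde Z\Psi_0Y^*)=\langle\tilde U,U'\rangle.
\]
Taking $\tilde U=\Rcal U$ and using \eqref{difference}, we arrive at
\begin{equation}\label{factorization}
\beta_\Psi(Y,Z)=\beta_{\Psi_0}\left(Y,\,z^{-N}(U-\Rcal U)H\right).
\end{equation}

We have $\kappa(\Psi_0)=d<9$. By Lemma~\ref{lem:key}, the matrix of $\beta_{\Psi_0}$ on $\Ycal$ has a positive definite symmetric part, and hence a positive determinant. In view of \eqref{factorization}, $J_\Psi(A_1,B_1)$ has the sign of $\det(I-\Rcal)$, computed on the space $\Ucal:=z^N\Ycal H^{-1}$.

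\emph{Step 4: the determinant.} Consider the real $m\times m$ polynomials in $z$ of degree at most $2\ell$ that vanish outside the first two rows. They form a subspace of $\Ucal$ containing the range of $\Rcal$, so the determinant can be computed there. Split this subspace as $\Ucal_1\oplus\Ucal_2$, where the elements of $\Ucal_1$ are supported in the first two columns and those of $\Ucal_2$ in the remaining columns.

On $\Ucal_2$ we have $Ub=0$, and so $\Rcal U=0$. For $U\in\Ucal_1$, the column $Ub$ lies pointwise in the span of $b$ and $c$. Then \eqref{H} gives
\[
HUb=(b^*Ub)\,c+d^{-1/2}(c^*Ub)\,e.
\]
The second term contributes only to the third column of $\Rcal U$. Hence the $\Ucal_1$-component of $\Rcal U$ is $\iota(\pi(U))$, where
\[
\pi(U):=b^*Ub,\qquad\iota(\phi):=P_+[g\phi^*cc^*].
\]
Block triangularity and Sylvester's determinant identity yield
\[
\det(I-\Rcal)=\det\left((I-\iota\pi)|_{\Ucal_1}\right)=\det\left((I-\pi\iota)|_{\pi(\Ucal_1)}\right).
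\]
By \eqref{T}, $\pi\iota(\phi)=T(g\phi^*)$, which belongs to $\Vcal$. Furthermore, $\Vcal\subset\pi(\Ucal_1)$, because $\Vcal$ is spanned by the functions $Tz^k=\pi(P_+[z^kcc^*])$ with $|k|\leq\ell$. The last determinant can therefore be computed on $\Vcal$, where it equals $q(g)<0$.
\end{proof}

\subsection{Passage to covariance extension}

The space constructed above need not be a tangent space of a covariance extension problem. We correct this by adding poles near the unit circle, which do not affect the sign of the determinant.

\begin{lemma}\label{lem:padding}
Let $\Psi\in\Sfrak_m$ be a real Laurent polynomial, and suppose that $J_\Psi(A_1,B_1)<0$ for a pair of size $n_1$. Let $p\geq1$ satisfy $mp\geq n_1$, and take $G$ as in \eqref{covext}. Then the restriction of $F_\Psi$ to real matrices has a negative Jacobian determinant at some point.
\end{lemma}

\begin{proof}
For $0<r<1$, append to $\Xi$ the row $\xi_re_1^\top$, where
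\[
\xi_r(z)=\frac{\sqrt{1-r^2}}{z-r}
\]
and $e_1$ is the first standard basis vector. This gives a stable pair of size $n_1+1$. It adds to \eqref{Zform} the directions $\xi_rwe_1^\top$ with $w\in\Rbb^m$.

As $r\to1$ we have $\int|\xi_r|\to0$, so the entries of $\beta_\Psi$ that couple old and new directions tend to zero. Between new directions,
\[
\beta_\Psi(\xi_rw'e_1^\top,\xi_rwe_1^\top)=w'^\top w\int|\xi_r|^2\Psi_{11}+w_1\int\xi_r^2\,e_1^\top\Psi w'.
\]
The function $|\xi_r|^2$ is the Poisson kernel, and each Fourier coefficient of $\xi_r^2$ tends to zero. Since $\Psi$ is a Laurent polynomial, this block converges to $\Psi_{11}(1)I_m$. The new determinant thus converges to $\Psi_{11}(1)^mJ_\Psi(A_1,B_1)<0$.

Repeating this operation, we obtain a stable pair of size exactly $mp$ with $J_\Psi<0$. We again call it $(A_1,B_1)$. The determinant of
\[
\begin{bmatrix}B_1&A_1B_1&\cdots&A_1^{p-1}B_1\end{bmatrix}
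\]
is a nonzero polynomial in the entries of the pair. After a small perturbation, which preserves stability and the sign of $J_\Psi$, we may assume that this matrix is invertible. There are then real $m\times m$ matrices $W_1,\dots,W_p$ such that
\begin{equation}\label{companion}
A_1^pB_1+\sum_{k=1}^pA_1^{p-k}B_1W_k=0.
\end{equation}
Put $W(z)=I+\sum_{k=1}^pW_kz^{-k}$. In the basis formed by the columns above, $A_1$ is a block companion matrix, so $\det(z^pW(z))=\det(zI-A_1)$. Hence $W=zCG$ for a real $C\in\Cscr_+$.

By \eqref{companion}, $\Xi W$ is a polynomial in $z^{-1}$ of degree at most $p$ that vanishes at infinity. Each function \eqref{Zform} is therefore of the form $Z_V=VG(CG)^{-1}$ for a real $V\in\Cfrak$. The parametrization \eqref{Zform} is injective because $J_\Psi\neq0$. Both $(Z_0,Z_1)$ and the real matrices $V\in\Cfrak$ range over spaces of dimension $m(m+1)/2+m^2p$, so the two families of functions coincide.

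The real symmetric block-Toeplitz matrices have this same dimension, and so they are exactly the variations $\delta\Lambda_V$ with $V$ real. On that space, \eqref{jacobian} shows that $-\omega_\Psi'$ has a negative determinant at $\Lambda=\Pi(C^*C)$, while $-\omega_I'$ has a positive determinant by Lemma~\ref{lem:key}. The chain rule completes the proof.
\end{proof}

The second main result follows.

\begin{theorem}\label{thm:above}
Let $m\geq3$ and $\kappa_0>9$. There exist a real Laurent polynomial prior $\Psi\in\Sfrak_m$ with $\kappa(\Psi)\leq\kappa_0$ and an integer $p_0$ with the following property. For every $p\geq p_0$, covariance extension of order $p$ admits a real $\Sigma\in\range_+\Gamma$ for which Problem~\ref{prob} has at least three real solutions, with pairwise distinct spectral densities. The same is true for all real data sufficiently close to $(\Psi,\Sigma)$.
\end{theorem}

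\begin{proof}
Take $\Psi$ and $(A_1,B_1)$ from Proposition~\ref{prop:prior}, and choose $p_0\geq1$ with $mp_0\geq n_1$. Fix $p\geq p_0$ and restrict $F_\Psi$ to real matrices. By Lemma~\ref{lem:padding}, its Jacobian determinant is negative on a nonempty open set. The image of that set is open, and by Sard's theorem it contains a regular value $\Sigma$.

By Lemma~\ref{lem:degree}, $\Sigma$ has finitely many real preimages, and the signs of their Jacobian determinants add up to one. At least one sign is negative, so there are at least three preimages. They persist under small real perturbations of $(\Psi,\Sigma)$ by the implicit function theorem.

It remains to check that distinct parameters give distinct spectra. Suppose that $W^{-1}\Psi W^{-*}=\tilde W^{-1}\Psi\tilde W^{-*}$. Factor $\Psi=W_\Psi W_\Psi^*$, with $W_\Psi$ outer and $W_\Psi(\infty)$ lower triangular with positive diagonal. The function $W_\Psi^{-1}\tilde WW^{-1}W_\Psi$ is unitary on $\Tbb$, and both it and its inverse are bounded and analytic in $|z|>1$. It is therefore constant. Its value at infinity is unitary and lower triangular with positive diagonal, so it equals $I$. Thus $W=\tilde W$.
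\end{proof}

Once $p$ is at least the degree of $\Psi$, the three solutions are ARMA$(p,p)$ models with the same MA part and the same covariance lags $0,\dots,p$. Combining the two theorems with \eqref{rhokappa}, we obtain the exact threshold.

\begin{corollary}\label{cor:threshold}
Fix $m\geq3$ and $\kappa_0\geq1$, and consider the class of priors $\Psi\in\Sfrak_m$ with $\kappa(\Psi)\leq\kappa_0$. The following are equivalent.
\begin{enumerate}[(i)]
\item Problem~\ref{prob} is well-posed for this class and every filter bank with $m$ inputs.
\item Covariance extension of every order has a unique solution for every real Laurent polynomial prior in the class and every real $\Sigma\in\range_+\Gamma$.
\item $\kappa_0\leq9$.
\end{enumerate}
For the class $\rho(\Psi)\leq\rho_0$ with $\rho_0\geq0$, statements (i) and (ii) are both equivalent to $\rho_0\leq1$.
\end{corollary}

\section{A numerical solver}\label{sec:solver}

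In this section $m$ is arbitrary and the prior satisfies $\rho(\Psi)<1$.

We first observe that the homotopy of \cite{Zhu18b} remains available. For $\Psi_t=(1-t)I+t\Psi$ with $t\in[0,1]$, we have $\mu(\Psi_t)\geq t\mu(\Psi)$. Also,
\[
\sqrt{1-t+tx}-\sqrt{1-t+ty}\leq\sqrt t\,(\sqrt x-\sqrt y)\qquad(x\geq y>0).
\]
Hence $\rho(\Psi_t)\leq\rho(\Psi)<1$. By Theorem~\ref{thm:below}, the solutions form an analytic path that starts at the maximum entropy solution, and the Jacobian is nonsingular along this path.

Monotonicity also allows us to dispense with the Jacobian. The substitution $(\Psi,C)\mapsto(\Psi/\mu,C/\sqrt\mu)$ preserves \eqref{moment}, so we normalize the prior to $\mu(\Psi)=1$. Then $I\leq\Psi\leq\kappa I$ with $\kappa=\kappa(\Psi)$. Set
\begin{equation}\label{step}
\alpha=(1-\rho(\Psi))^2,\qquad\eta=\frac{\alpha}{16\kappa^2}.
\end{equation}
Algorithm~\ref{alg} repeatedly corrects the covariance matrix that is fed to the maximum entropy formula. When $\Psi$ is rational, the integral in each step can be evaluated by solving a Lyapunov equation.

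\begin{algorithm}[H]
\caption{Iterated maximum entropy}\label{alg}
\begin{algorithmic}
\STATE Set $X_0=\Sigma$ and take $\eta$ from \eqref{step}
\FOR{$k=0,1,2,\dots$}
\STATE Compute $C_k$ from $X_k$ by \eqref{maxent}, and put $W_k=zC_kG$
\STATE Evaluate $F_\Psi(X_k)=\int GW_k^{-1}\Psi W_k^{-*}G^*$
\STATE Update $X_{k+1}=X_k+\eta\,(\Sigma-F_\Psi(X_k))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

To $X\in\range_+\Gamma$ we associate $\Lambda=\omega_I^{-1}(X)$, the matrix $C$ in \eqref{maxent}, the factor $W=zCG$, and the entropy
\[
\Ecal(X):=-\log\det(B^*X^{-1}B)=-2\log\det W(\infty).
\]
For two such matrices $X$ and $X'$, define
\begin{equation}\label{bregman}
\Dbb(X,X'):=\Ecal(X')-\Ecal(X)+\langle\Lambda',X-X'\rangle.
\end{equation}
Put $M=W'W^{-1}$. Then $\langle\Lambda',X\rangle=\|M\|^2$ and $\langle\Lambda',X'\rangle=m$. The matrix $M(\infty)=\int M$ is triangular with positive diagonal, so $\log\det M(\infty)\leq\tr M(\infty)-m$. Consequently,
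\begin{equation}\label{lower}
\Dbb(X,X')=\|M\|^2-m-2\log\det M(\infty)\geq\|W'W^{-1}-I\|^2.
\end{equation}
The middle expression is the Itakura--Saito divergence between the two maximum entropy spectra.

We mark with a subscript $\star$ the quantities associated with the unique solution of $F_\Psi(X_\star)=\Sigma$.

\begin{lemma}\label{lem:step}
The iterates of Algorithm~\ref{alg} are well defined and satisfy $\kappa^{-1}\Sigma\leq X_k\leq\Sigma$. Moreover,
\begin{equation}\label{stepbound}
\Dbb(X_{k+1},X_k)\leq16\eta^2\kappa^2\,\Dbb(X_\star,X_k).
\end{equation}
\end{lemma}

\begin{proof}
The update preserves $\range\Gamma$, and \eqref{sandwich} gives
\[
(1-\eta\kappa)X_k+\eta\Sigma\leq X_{k+1}\leq(1-\eta)X_k+\eta\Sigma.
\]
Since $\eta\kappa\leq1$, the first claim follows by induction.

A change of state coordinates transforms all covariance matrices by the same congruence and leaves the factors $W$ unchanged. By the equality in \eqref{lower}, it also leaves $\Dbb$ unchanged. As $C_kX_kC_k^*=I$, we can choose coordinates in which $X_k=I$ and $C_k=[\,0\ \ I_m\,]$. Then $B=C_k^*L$, with $L$ as in \eqref{maxent}.

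In these coordinates, both $\Sigma$ and $F_\Psi(X_k)$ lie between $I$ and $\kappa I$. Hence $\Delta:=X_{k+1}-X_k$ satisfies $\|\Delta\|_2\leq\eta\kappa\leq1/2$. Partition $\Delta$ into blocks of sizes $n-m$ and $m$, and put
\[
\Theta=\Delta_{22}-\Delta_{21}(I+\Delta_{11})^{-1}\Delta_{12}.
\]
The matrix $I+\Theta$ is a Schur complement of $I+\Delta\geq I/2$, so $\Theta\geq-I/2$. Also, $\|\Theta\|_F\leq\|\Delta_{22}\|_F+\|\Delta_{21}\|_F$. We have
\[
\Ecal(X_{k+1})-\Ecal(X_k)=\log\det(I+\Theta),\qquad
\langle\Lambda_k,\Delta\rangle=\tr(C_k\Delta C_k^*)=\tr\Delta_{22}.
\]
Using $x-\log(1+x)\leq x^2$ for $x\geq-1/2$, we obtain
\begin{align}
\Dbb(X_{k+1},X_k)&=\tr\left[\Delta_{21}(I+\Delta_{11})^{-1}\Delta_{12}\right]+\tr\Theta-\log\det(I+\Theta)\nonumber\\
&\leq2\|\Delta_{21}\|_F^2+\|\Theta\|_F^2\leq4\|C_k\Delta\|_F^2.\label{lastrow}
\end{align}

To estimate $C_k\Delta$, let $\hat G=GW_k^{-1}$ and $M=W_kW_\star^{-1}$. Then
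\[
\int\hat G\hat G^*=I,\qquad\int\hat GM\Psi M^*\hat G^*=\Sigma\leq\kappa I,\qquad C_k\hat G=z^{-1}I.
\]
It follows that
\[
\eta^{-1}C_k\Delta=\int z^{-1}(M-I)\Psi M^*\hat G^*+\int z^{-1}\Psi(M-I)^*\hat G^*.
\]
For matrix functions $P$ and $Q$, the Cauchy--Schwarz inequality applied to each row of $P$ gives
\[
\left\|\int PQ^*\right\|_F\leq\|P\|\,\left\|\int QQ^*\right\|_2^{1/2}.
\]
We use it with $Q=\hat GM\Psi^{1/2}$ in the first integral and with $Q=\hat G$ in the second. Each integral then has Frobenius norm at most $\kappa\|M-I\|$. Thus $\|C_k\Delta\|_F\leq2\eta\kappa\|M-I\|$, and \eqref{stepbound} follows from \eqref{lower} and \eqref{lastrow}.
\end{proof}

\begin{theorem}\label{thm:solver}
Let $\Psi\in\Sfrak_m$ have spread $\rho<1$ and condition number $\kappa$, and be normalized so that $\mu(\Psi)=1$. For every filter bank and every $\Sigma\in\range_+\Gamma$, the matrices $C_k$ of Algorithm~\ref{alg} converge to the solution of Problem~\ref{prob}, and
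\begin{equation}\label{rate}
\|W_\star W_k^{-1}-I\|^2\leq\Dbb(X_k,X_\star)\leq m(\kappa-1)\left(1-\frac{(1-\rho)^4}{16\kappa^2}\right)^k.
\end{equation}
\end{theorem}

\begin{proof}
Definition \eqref{bregman} gives the identities
\begin{gather*}
\Dbb(X_{k+1},X_\star)=\Dbb(X_k,X_\star)+\Dbb(X_{k+1},X_k)+\langle\Lambda_\star-\Lambda_k,X_{k+1}-X_k\rangle,\\
\langle\Lambda_\star-\Lambda_k,X_k-X_\star\rangle=\Dbb(X_k,X_\star)+\Dbb(X_\star,X_k).
\end{gather*}
Since $X_{k+1}-X_k=\eta\,(\omega_\Psi(\Lambda_\star)-\omega_\Psi(\Lambda_k))$, Proposition~\ref{prop:monotone} and Lemma~\ref{lem:step} yield
\[
\Dbb(X_{k+1},X_\star)\leq(1-\eta\alpha)\,\Dbb(X_k,X_\star)+(16\eta^2\kappa^2-\eta\alpha)\,\Dbb(X_\star,X_k).
\]
The last coefficient vanishes by \eqref{step}.

For the initial value, \eqref{sandwich} gives $X_\star\leq\Sigma$, and hence $\Ecal(X_\star)\leq\Ecal(\Sigma)$. Moreover, $\langle\Lambda_\star,\Sigma\rangle=\int\tr\Psi\leq m\kappa$. Therefore $\Dbb(X_0,X_\star)\leq m(\kappa-1)$, and \eqref{rate} follows with the help of \eqref{lower}.

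Finally, the $X_k$ stay in a compact subset of $\range_+\Gamma$. By \eqref{rate}, every limit point has the factor $W_\star$. Thus $X_k\to X_\star$ and $C_k\to C_\star$.
\end{proof}

\begin{remark}
The bound \eqref{rate} involves neither the state dimension, nor the poles of the filter bank, nor the distance of the solution from the boundary of $\Cscr_+$. With $\rho=0$, it applies to all the scalar priors of \cite{Zhu18b}. This uniformity concerns the number of iterations and the relative $L^2$ error of the spectral factor. We do not claim uniform constants for the error in the entries of $C$ or for the covariance residual.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have shown that the parametric spectral estimation problem with a matrix prior is well-posed whenever the spread \eqref{rho} is at most one. This includes every prior of condition number at most $9$. With three or more channels, neither constant can be increased, even for covariance extension with real MA priors. For spread less than one, the solution depends analytically on the data and can be computed by an iteration with the error bound \eqref{rate}.

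Two questions remain open. Our construction uses three channels, so for $m=2$ we know that the bound $9$ is sufficient but not whether it is optimal. Also, the threshold concerns classes of priors. An individual prior beyond it may still give a unique solution for every filter bank, as constant priors do, and we have not characterized all priors with this property.

\begin{thebibliography}{99}

\bibitem{BGL00}
C.~I. Byrnes, T.~T. Georgiou, and A.~Lindquist, ``A new approach to spectral estimation: A tunable high-resolution spectral estimator,'' \emph{IEEE Trans. Signal Process.}, vol.~48, no.~11, pp.~3189--3205, 2000.

\bibitem{GL03}
T.~T. Georgiou and A.~Lindquist, ``Kullback--Leibler approximation of spectral density functions,'' \emph{IEEE Trans. Inform. Theory}, vol.~49, no.~11, pp.~2910--2917, 2003.

\bibitem{Gthesis}
T.~T. Georgiou, ``Partial realization of covariance sequences,'' Ph.D. dissertation, University of Florida, Gainesville, 1983.

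\bibitem{BLGM95}
C.~I. Byrnes, A.~Lindquist, S.~V. Gusev, and A.~S. Matveev, ``A complete parameterization of all positive rational extensions of a covariance sequence,'' \emph{IEEE Trans. Automat. Control}, vol.~40, no.~11, pp.~1841--1857, 1995.

\bibitem{BLN03}
A.~Blomqvist, A.~Lindquist, and R.~Nagamune, ``Matrix-valued Nevanlinna--Pick interpolation with complexity constraint: An optimization approach,'' \emph{IEEE Trans. Automat. Control}, vol.~48, no.~12, pp.~2172--2190, 2003.

\bibitem{Avventi}
E.~Avventi, ``Spectral moment problems: Generalizations, implementation and tuning,'' Ph.D. dissertation, KTH Royal Institute of Technology, Stockholm, 2011.

\bibitem{FPR08}
A.~Ferrante, M.~Pavon, and F.~Ramponi, ``Hellinger versus Kullback--Leibler multivariable spectrum approximation,'' \emph{IEEE Trans. Automat. Control}, vol.~53, no.~4, pp.~954--967, 2008.

\bibitem{FMP12}
A.~Ferrante, C.~Masiero, and M.~Pavon, ``Time and spectral domain relative entropy: A new approach to multivariate spectral estimation,'' \emph{IEEE Trans. Automat. Control}, vol.~57, no.~10, pp.~2561--2575, 2012.

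\bibitem{ZZ26}
B.~Zhu and M.~Zorzi, ``On the spectral estimation of VARMA processes,'' arXiv:2611.13973, 2026.

\bibitem{FPZ10}
A.~Ferrante, M.~Pavon, and M.~Zorzi, ``Application of a global inverse function theorem of Byrnes and Lindquist to a multivariable moment problem with complexity constraint,'' in \emph{Three Decades of Progress in Control Sciences}. Springer, 2010, pp.~153--167.

\bibitem{ZB19}
B.~Zhu and G.~Baggio, ``On the existence of a solution to a spectral estimation problem \`a la Byrnes--Georgiou--Lindquist,'' \emph{IEEE Trans. Automat. Control}, vol.~64, no.~2, 2019, arXiv:1709.09012.

\bibitem{Zhu18a}
B.~Zhu, ``On a parametric spectral estimation problem,'' in \emph{Proc. 18th IFAC Symposium on System Identification}, 2018, arXiv:1712.07970.

\bibitem{Zhu18b}
B.~Zhu, ``On the well-posedness of a parametric spectral estimation problem and its numerical solution,'' arXiv:1802.09330, 2018.

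\bibitem{G06}
T.~T. Georgiou, ``Relative entropy and the multivariable multidimensional moment problem,'' \emph{IEEE Trans. Inform. Theory}, vol.~52, no.~3, pp.~1052--1066, 2006.

\bibitem{Zhu19}
B.~Zhu, ``On the uniqueness result of Theorem 6 in `Relative entropy and the multivariable multidimensional moment problem','' arXiv:1805.12060, 2018.

\bibitem{CL20}
Y.~Cui and A.~Lindquist, ``The covariance extension equation: A Riccati-type approach to analytic interpolation,'' arXiv:2010.07081, 2020.

\bibitem{HS60}
H.~Helson and G.~Szeg\H{o}, ``A problem in prediction theory,'' \emph{Ann. Mat. Pura Appl.}, vol.~51, pp.~107--138, 1960.

\bibitem{HW54}
P.~Hartman and A.~Wintner, ``The spectra of Toeplitz's matrices,'' \emph{Amer. J. Math.}, vol.~76, pp.~867--882, 1954.

\bibitem{BBT17}
H.~H. Bauschke, J.~Bolte, and M.~Teboulle, ``A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications,'' \emph{Math. Oper. Res.}, vol.~42, no.~2, pp.~330--348, 2017.

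\bibitem{LFN18}
H.~Lu, R.~M. Freund, and Y.~Nesterov, ``Relatively smooth convex optimization by first-order methods, and applications,'' \emph{SIAM J. Optim.}, vol.~28, no.~1, pp.~333--354, 2018.

\bibitem{G02}
T.~T. Georgiou, ``Spectral analysis based on the state covariance: The maximum entropy spectrum and linear fractional parametrization,'' \emph{IEEE Trans. Automat. Control}, vol.~47, no.~11, pp.~1811--1823, 2002.

\bibitem{Minty62}
G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, pp.~341--346, 1962.

\end{thebibliography}

\end{document}
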